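# A Short Convergence Proof for Inexact Policy Iteration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact policy iteration (iPI) for discounted Markov decision processes with finitely many states and actions. Gargiani, Sieber, Balta, Liao-McPherson and Lygeros used semismooth Newton theory to prove local convergence with an explicit region of attraction. They used a comparison with exact policy iteration to prove global convergence to a neighborhood of the solution. We derive both results in a few lines from one linear recursion, with the same constants and without their non-degeneracy assumption. The proof needs only contractivity of the Bellman operators, boundedness of the costs and finiteness of the policy set. As a complement, we determine the threshold on the stopping parameter for global convergence to the solution itself. Finally, we give a short proof of their acceleration theorem for Richardson's method.

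## 1 Introduction

Policy iteration (PI) solves a discounted Markov decision process (MDP) through a sequence of linear systems, each with one unknown per state [3]. When there are many states, it is natural to solve these systems only approximately. Inexact Newton methods [5] suggest a rule for doing so: stop the inner solver once it has reduced the residual by a prescribed factor $\alpha$. Truncated versions of PI with a preassigned local rate go back to Dembo and Haviv [6].

Inexact policy iteration with an arbitrary inner solver was proposed in [7] and analysed further in [8]. For a discount factor $\gamma$ and $\alpha<(1-\gamma)/(1+\gamma)$, the main result of [8] has a local part (Theorem 13) and a global part (Theorem 16 and Corollary 17).

The local part is proved by viewing iPI as an inexact semismooth Newton method. A non-degeneracy assumption identifies the generalized Jacobian, and a Newton error estimate is imported from [7]. Its remainder is bounded by a semismoothness constant, which leads to a quadratic recursion. The global part has a separate proof, which runs exact PI alongside iPI, invokes the convergence of PI, and estimates a convolution of geometric sequences in three cases.

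Related global results are available for an inexact Newton method for absolute value equations [1], and for a quasi-Newton method for MDPs that adds a direction correction and a line search to the residual test [11]. Here the iPI scheme is left unchanged. Our contributions are:

- a single short proof of both parts of the main result of [8], with no Jacobians, quadratic estimates or auxiliary sequences (Theorem 3);
- the threshold $(1-\gamma)^2/(1+2\gamma-\gamma^2)$ on $\alpha$ for global convergence without assumptions on the MDP, which addresses a question left open in [8] (Theorem 5);
- a short proof of the principal result of [8] on inner solvers, the acceleration of Richardson's method (Theorem 6).

The simplification rests on a dichotomy. Either the region of attraction in [8] lies inside a ball on which all greedy policies are optimal, or iPI contracts on the whole space. A linear estimate suffices in both cases.

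Section 2 fixes the setting, and Section 3 proves two elementary lemmas. The main proof is in Section 4.1. Sections 4.2 and 4.3 contain the two complements, neither of which is needed for it.

### 1.1 Notation

We write $\|\cdot\|$ for the infinity-norm and $\mathcal B(V,\delta)$ for the open ball with center $V$ and radius $\delta$. Inequalities between vectors hold entrywise, and a scalar added to a vector is added to each entry. The spectrum and the spectral radius of a matrix $A$ are $\Lambda(A)$ and $\rho(A)$.

## 2 Discounted Markov Decision Processes with Finite Spaces

Throughout, an MDP has $n$ states, finitely many actions, a discount factor $\gamma\in(0,1)$ and stage-costs in $[-R,R]$, where $R>0$. Its deterministic stationary policies form a finite set $\Pi$. A policy $\pi$ has a row-stochastic transition matrix $P^\pi$, a stage-cost vector $g^\pi$ and a cost $V^\pi=\sum_{t\ge0}(\gamma P^\pi)^t g^\pi$. The optimal cost and the Bellman operators are

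$$V^*=\min_{\pi\in\Pi}V^\pi,\qquad T_\pi V=g^\pi+\gamma P^\pi V,\qquad TV=\min_{\pi\in\Pi}T_\pi V .$$

A policy $\pi$ is *greedy* for $V$ if $T_\pi V=TV$.

We use the textbook fact that $T_\pi$ and $T$ are $\gamma$-contractions with unique fixed points $V^\pi$ and $V^*$ [3, Chapter 1]. Since every entry of $V^\pi$ and $V^*$ has modulus at most $R/(1-\gamma)$,

$$\|V^\pi-V^*\|\le D:=\frac{2R}{1-\gamma}\qquad\text{for all }\pi\in\Pi. \tag{1}$$

## 3 The Bellman Residual

The Bellman residual is $r(V)=V-TV$. Both lemmas in this section are classical. The first compares residuals with errors; see for instance [9, (3.5)–(3.6)].

**Lemma 1.** *Let $F$ be a $\gamma$-contraction with fixed point $\bar V$. Then, for every $V$,*

$$(1-\gamma)\|V-\bar V\|\le\|V-FV\|\le(1+\gamma)\|V-\bar V\| .$$

*Proof.* The vectors $V-\bar V$ and $V-FV$ differ by $FV-F\bar V$, whose norm is at most $\gamma\|V-\bar V\|$. ∎

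**Lemma 2.** *There is $\delta>0$ such that $V^\pi=V^*$ whenever $\pi$ is greedy for some $V\in\mathcal B(V^*,\delta)$.*

*Proof.* If $V^\pi\ne V^*$, then $T_\pi V^*\neq V^*=TV^*$. By continuity, $T_\pi V\ne TV$ on a ball around $V^*$. Take the smallest of these finitely many balls, or any ball if there is no such $\pi$. ∎

From now on, $\delta$ is any radius with this property. This is also how $\delta$ is chosen in the proof of [8, Lemma 10].

## 4 Inexact Policy Iteration Methods

Let $\alpha\in(0,1)$ and $\{\alpha_k\}\subseteq[0,\alpha]$. We call $\{V_k\}_{k\ge0}$ an *iPI sequence* if, for each $k$, some policy $\pi_{k+1}$ is greedy for $V_k$ and

$$\|V_{k+1}-T_{\pi_{k+1}}V_{k+1}\|\le\alpha_k\|V_k-TV_k\| . \tag{2}$$

This is the stopping condition of [7, 8]. As in those papers, nothing is assumed about how the inner solver finds $V_{k+1}$. We set

$$e_k=\|V_k-V^*\|,\qquad \zeta_k=\frac{1+\gamma}{1-\gamma}\,\alpha_k,\qquad \zeta=\frac{1+\gamma}{1-\gamma}\,\alpha .$$

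The radius of attraction in [8] is defined through the constant $C_{\min}=2R/((1-\gamma)\delta^2)$ as

$$\omega=\frac{(1-\gamma)-(1+\gamma)\alpha}{C_{\min}}=\frac{(1-\gamma)(1-\zeta)\delta^2}{D}. \tag{3}$$

### 4.1 Local and Global Convergence

**Theorem 3** (local and global convergence). *Consider any MDP and any iPI sequence with $\alpha<(1-\gamma)/(1+\gamma)$, that is, with $\zeta<1$.*

*(i) If $e_0<\max\{\delta,\omega\}$, then there is $q<1$ such that $e_{k+1}\le qe_k$ for all $k$. Moreover, $e_{k+1}\le\zeta_ke_k$ for all large $k$. Thus $e_k\to0$ Q-linearly with rate $\zeta$, and Q-superlinearly if $\alpha_k\to0$.*

*(ii) For every $V_0\in\mathbb R^n$,*
$$\limsup_{k\to\infty}e_k\le\frac{2R}{(1-\gamma)(1-\zeta)} .$$

*(iii) If $D<(1-\zeta)\delta$, then the conclusions of (i) hold for every $V_0\in\mathbb R^n$.*

*Proof.* Apply Lemma 1 to the left side of (2) with $F=T_{\pi_{k+1}}$, and to the right side with $F=T$. This gives $\|V_{k+1}-V^{\pi_{k+1}}\|\le\zeta_ke_k$. By the triangle inequality, Lemma 2 and (1),

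$$e_{k+1}\le\zeta_ke_k+\begin{cases}0&\text{if }e_k<\delta,\\ D&\text{if }e_k\ge\delta.\end{cases} \tag{4}$$

Iterating (4) gives $e_k\le\zeta^ke_0+D/(1-\zeta)$, which proves (ii).

The last term in (4) is at most $(D/\delta)e_k$. Under the hypothesis of (iii) we can therefore take $q=\zeta+D/\delta<1$. Eventually $e_k<\delta$ and the last term vanishes, which proves (iii).

For (i), if $e_0<\delta$, then by induction the first case of (4) always applies, and we take $q=\zeta$. Otherwise $\delta<\omega$. By (3) this forces $D<(1-\zeta)\delta$, so (iii) applies. ∎

Part (i) contains [8, Theorem 13], where the radius is $\omega$ and the non-degeneracy condition [8, Assumption 1] is required. As usual, the rate is an upper bound on the asymptotic error ratio. Part (ii) is [8, Theorem 16].

Part (iii) contains what is proved in [8, Corollary 17], namely global convergence for $\alpha\le(1-\gamma-\sqrt{2RC_{\min}})/(1+\gamma)$. This interval is non-empty when $R<(1-\gamma)^{3/2}\delta/2$. The condition on $\alpha$ is equivalent to $D\le\sqrt{1-\gamma}\,(1-\zeta)\delta$, which is more restrictive than the hypothesis of (iii).

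Splitting the error at $V^{\pi_{k+1}}$ is not new: it appears, with a longer derivation, in [8, Proposition 14]. The saving comes from keeping the remainder in the two-valued form (4) and from the dichotomy in the last step.

### 4.2 Sharp Ranges for the Stopping Parameter

The examples in this section concern the whole class of sequences satisfying (2). They make no claim about a particular inner solver such as GMRES. The first shows that the rate and the range of $\alpha$ in Theorem 3 cannot be improved.

**Example 4.** Let $0\le c<\gamma$. States 1 and 2 are absorbing and cost-free. State 3 has three actions:

- go to state 2 at no cost;
- go to state 1 at cost $c$;
- at no cost, go to state 2 with probability $c/\gamma$ and to state 1 otherwise.

State 4 has the same actions with states 1 and 2 exchanged. Then $V^*=0$. Put

$$W=(1,-1,1+c,1),\qquad W'=(-1,1,1,1+c).$$

At $W$, the three actions have values $(-\gamma,\ \gamma+c,\ \gamma-2c)$ in state 3 and $(\gamma,\ c-\gamma,\ 2c-\gamma)$ in state 4. Hence the policy $\pi$ that sends both states to state 2 is greedy for $W$, and

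$$\|r(W)\|=1+\gamma+c,\qquad \|W'-T_\pi W'\|=1-\gamma .$$

The symmetric statement holds with $W$ and $W'$ exchanged.

For $c=0$ and any $t>0$, the sequence $tW,\ t\zeta W',\ t\zeta^2W,\dots$ satisfies (2) with $\alpha_k=\alpha$, and $e_k=t\zeta^k$. So the rate $\zeta$ is attained, and local convergence can fail whenever $\zeta\ge1$.

For $c>0$, a costly action can be greedy for $V$ only if $|V(1)-V(2)|\ge1$. We may thus take $\delta=1/2$ and $R=c$. The cycle $W,W',W,\dots$ satisfies (2) with $\alpha_k=\alpha=(1-\gamma)/(1+\gamma+c)$, however small $c$ is. Consequently, [8, Corollary 17] must be read with the interval of $\alpha$ derived in its proof, as we did above. It does not hold for all $\alpha<(1-\gamma)/(1+\gamma)$.

We now remove all conditions on the MDP and on $V_0$. For this we also use that the Bellman operators are monotone and satisfy $F(V+s)=FV+\gamma s$ for scalars $s$, both of which are immediate from their definitions. Inequality (6) below is the standard estimate for approximate PI [4, Section 6.2], expressed through residuals as in [10]. The chain in the second half of the proof is adapted from the tightness example of Bertsekas and Tsitsiklis [4, Section 6.2].

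**Theorem 5** (threshold for global convergence). *Let $\gamma\in(0,1)$ and*
$$\alpha^*=\frac{(1-\gamma)^2}{1+2\gamma-\gamma^2}.$$
*If $\alpha<\alpha^*$, then every iPI sequence of every MDP with discount factor $\gamma$ converges geometrically to $V^*$. If $\alpha>\alpha^*$, then some MDP with discount factor $\gamma$ has a non-constant periodic iPI sequence.*

*Proof.* Suppose $\alpha<\alpha^*$. For $k\ge1$ let

$$\ell_k=\|V^{\pi_k}-V^*\|,\qquad u_k=\frac{\|V_k-T_{\pi_k}V_k\|}{1-\gamma}.$$

Lemma 1 gives $\|V_k-V^{\pi_k}\|\le u_k$. Using $V^{\pi_k}\ge V^*$ and then applying $T$, we obtain

$$-u_k\le V_k-V^*\le\ell_k+u_k,\qquad -\gamma u_k\le TV_k-V^*\le\gamma(\ell_k+u_k).$$

Also $TV_k\le T_{\pi_k}V_k\le V_k+(1-\gamma)u_k$. Therefore $-(1-\gamma)u_k\le r(V_k)\le\ell_k+(1+\gamma)u_k$, and (2) yields

$$(1-\gamma)u_{k+1}\le\alpha\big(\ell_k+(1+\gamma)u_k\big). \tag{5}$$

Next, $T_{\pi_{k+1}}(V_k+u_k)=TV_k+\gamma u_k\le V_k+u_k$. Iterating the monotone contraction $T_{\pi_{k+1}}$ gives $V^{\pi_{k+1}}\le TV_k+\gamma u_k$, so

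$$\ell_{k+1}\le\gamma\ell_k+2\gamma u_k . \tag{6}$$

The inequality $\alpha<\alpha^*$ says that $\alpha(b+1+\gamma)<1-\gamma$ for $b=2\gamma/(1-\gamma)$. Fix a slightly larger $b$ for which this still holds, and let $m_k=\max\{\ell_k/b,\,u_k\}$. By (5) and (6),

$$m_{k+1}\le\max\Big\{\gamma+\frac{2\gamma}{b},\ \frac{\alpha(b+1+\gamma)}{1-\gamma}\Big\}\,m_k .$$

The factor is less than 1, and $e_k\le(1+b)m_k$. This proves the first claim.

Now suppose $\alpha>\alpha^*$, and let $h_i=2(1+\gamma+\dots+\gamma^i)$. Since $h_N-1+\gamma\to(1-\gamma)/\alpha^*$ as $N\to\infty$, we can fix $N\ge1$ with

$$1-\gamma<\alpha\,(h_N-1+\gamma). \tag{7}$$

Consider a chain with states $0,\dots,N$. In state $i$ one can *move* to $\max\{i-1,0\}$ at no cost, or *stay* at cost $c_i=(1-\gamma)(h_i-2)$. The two actions coincide in state 0, and $c_i=\gamma(1-\gamma)h_{i-1}$ for $i\ge1$. For $0\le j\le N$, let $\sigma_j$ be the policy that stays in state $j$ and moves elsewhere, and define

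$$W_j(i)=\begin{cases}-1&\text{if }i<j,\\ \gamma^{i-j}h_j-1&\text{if }i\ge j.\end{cases}$$

The vector $W_j-T_{\sigma_j}W_j$ equals $1-\gamma$ in entry $j$ and $\gamma-1$ in all other entries.

At $W_j$, the value of staying in a state $i\ge1$ minus the value of moving is

$$c_i+\gamma\big(W_j(i)-W_j(i-1)\big).$$

This is positive for $i\le j$. For $i>j$ it equals $\gamma(1-\gamma)(h_{i-1}-\gamma^{i-1-j}h_j)$, which is zero for $i=j+1$ and positive for larger $i$. Hence $\sigma_{j+1}$ is greedy for $W_j$, where the indices of $\sigma$ and $W$ are taken modulo $N+1$. In particular, entry $N$ of $r(W_N)$ is $h_N-1+\gamma$.

Take $N+1$ disjoint copies of the chain, numbered $p=0,\dots,N$. On copy $p$, let $V_k=W_{k+p}$ and $\pi_k=\sigma_{k+p}$. The left side of (2) always equals $1-\gamma$. At every step one copy carries $W_N$, so $\|r(V_k)\|\ge h_N-1+\gamma$. By (7), this non-constant periodic sequence satisfies (2) with $\alpha_k=\alpha$. ∎

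Applying Theorems 5 and 3 to a tail of the sequence shows that $\alpha_k\to0$ gives Q-superlinear convergence from every starting point.

For small $\gamma$, Theorem 5 contradicts the range $\alpha<(1-2\gamma-\gamma^2)/(1+\gamma)$ stated in [8, Proposition 15]. For instance, $\gamma=0.1$ and $\alpha=0.7$ lie in that range, yet they satisfy (7) with $N=1$. The proof of that proposition applies the stopping condition to $\Delta V_k+J_kr(V_k)$, where $\Delta V_k=V_{k+1}-V_k$ and $J_k=I-\gamma P^{\pi_{k+1}}$. The condition in fact controls $r(V_k)+J_k\Delta V_k$. Theorems 13 and 16 of [8] are not affected.

### 4.3 Richardson's Method

Richardson's method evaluates a policy by the iteration $\theta_{i+1}=\theta_i-\nu^{-1}(\theta_i-T_\pi\theta_i)$, with $\nu>0$. Its iteration matrix is $M_\nu=I-\nu^{-1}(I-\gamma P^\pi)$. The choice $\nu=1$ is value iteration, for which $\rho(M_1)=\gamma$.

An MDP is *regular* if, for every $\pi$, some power $(P^\pi)^p$ has only positive entries. Every eigenvalue $\lambda\neq1$ of $P^\pi$ then satisfies $|\lambda|<1$ [2, Chapter 2]. To recall why, let $P^\pi v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$, and choose $i$ with $|v_i|$ maximal. Then $\lambda^pv_i$ is an average, with positive weights, of all the entries of $v$, and these lie in the disc of radius $|v_i|$. Strict convexity of the disc forces $v$ to be constant, so $\lambda=1$.

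The next statement is [8, Theorem 21]. The original proof analyses the discriminant and both roots of a quadratic for each eigenvalue. We use the same quadratic, and observe that its value at $\nu=1$ already locates the roots.

**Theorem 6** (accelerated convergence rate). *Consider a regular MDP and a policy $\pi$, and let*

$$\underline\nu=\max_{\lambda\in\Lambda(P^\pi)}\frac{(1-\gamma\operatorname{Re}\lambda)-\gamma\sqrt{(1-\gamma\operatorname{Re}\lambda)^2-(1-\gamma^2)(\operatorname{Im}\lambda)^2}}{1-\gamma^2}.$$

*Then the square roots are real, $0<\underline\nu<1$, and $\rho(M_\nu)<\gamma$ for all $\nu\in(\underline\nu,1)$.*

*Proof.* The eigenvalues of $M_\nu$ are $(\nu-1+\gamma\lambda)/\nu$ with $\lambda\in\Lambda(P^\pi)$. Such an eigenvalue has modulus less than $\gamma$ exactly when

$$f_\lambda(\nu):=|\nu-1+\gamma\lambda|^2-\gamma^2\nu^2<0 .$$

This is a real quadratic in $\nu$ with leading coefficient $1-\gamma^2>0$. If $\lambda\ne1$, then $f_\lambda(1)=\gamma^2(|\lambda|^2-1)<0$, so $f_\lambda$ has a real root on each side of 1. If $\lambda=1$, the roots are $(1-\gamma)/(1+\gamma)$ and 1.

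In both cases the smaller root $\nu_\lambda$ is less than 1, and $f_\lambda<0$ on $(\nu_\lambda,1)$. The quadratic formula gives $\underline\nu=\max_\lambda\nu_\lambda$. This maximum is positive because $1\in\Lambda(P^\pi)$. ∎

## 5 Conclusions

The local and global convergence theorems of [8] both follow from the linear recursion (4), with the original constants and without a non-degeneracy assumption. Over all MDPs and inner solvers, the threshold on $\alpha$ is $(1-\gamma)/(1+\gamma)$ for local convergence and $(1-\gamma)^2/(1+2\gamma-\gamma^2)$ for global convergence. We have not settled the boundary case $\alpha=\alpha^*$, nor whether specific inner solvers such as GMRES converge globally for larger $\alpha$.

## References

[1] J. Y. Bello Cruz, O. P. Ferreira, and L. F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. arXiv:1508.01581, 2015.

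[2] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[3] D. P. Bertsekas. *Dynamic Programming and Optimal Control, Vol. II*. Athena Scientific, 4th edition, 2012.

[4] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.

[6] R. S. Dembo and M. Haviv. Truncated policy iteration methods. *Operations Research Letters*, 3(5):243–246, 1984.

[7] M. Gargiani, D. Liao-McPherson, A. Zanelli, and J. Lygeros. Inexact GMRES policy iteration for large-scale Markov decision processes. *IFAC-PapersOnLine*, 56(2):11249–11254, 2023.

[8] M. Gargiani, R. Sieber, E. Balta, D. Liao-McPherson, and J. Lygeros. Inexact policy iteration methods for large-scale Markov decision processes. arXiv:2404.06136, 2024.

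[9] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

[10] R. Munos. Error bounds for approximate policy iteration. In *Proceedings of the 20th International Conference on Machine Learning*, 2003.

[11] W. Zhou, Y. Mo, and W. Yu. A globally convergent line-search quasi-Newton method for discounted Markov decision processes. arXiv:2611.11073, 2026.
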